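# THE PRICE OF TREATING COEFFICIENTS ONE BY ONE: BAYES FACTOR ESTIMATORS OVER SOLID $p$-CONVEX CLASSES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine when an estimator that handles each empirical coefficient separately can attain the minimax rate. We work in the sequence model with squared error loss and independent, identically distributed, symmetric unimodal errors of finite variance. We consider all bounded solid $p$-convex classes, $0<p<2$, with minimax risk $O(n^{-\alpha})$, $0<\alpha<1$. An integral test on the error tails is necessary and sufficient for term-by-term estimators, tuned to the class, to attain this rate on every such class. When the test is passed, Bayes factor estimators suffice. For power exponential and polynomial error densities we find the exact worst-case exponent. For normal errors and convex classes this exponent is discontinuous: it equals $\alpha$ if $\alpha>1/2$ and $\alpha/(2-\alpha)$ if $\alpha\le 1/2$. In particular, there is a convex solid class with minimax rate $n^{-1/2}$ on which no term-by-term estimator, in any orthonormal basis, improves on $n^{-1/3}$.

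*Key words and phrases:* Bayes factors, minimax rates, non-Gaussian errors, separable rules, thresholding, unconditional bases, wavelets.

## 1. Introduction

Much of the appeal of wavelet methods rests on one principle: once the right basis has been found, the coefficients may be estimated *term by term*. Thresholding rules are of this kind. So are the posterior mean, the posterior median and the *Bayes factor* estimator of Vidakovic (1998), when the coefficients are modelled as independent with fixed hyperparameters. The frequentist risks of these Bayesian rules were studied by Abramovich, Amato and Angelini (2004), Pensky (2006) and Pensky and Sapatinas (2007).

These papers concern the regression model

$$Y_i=f(i/n)+\zeta_i,\qquad i=1,\dots,n. \tag{1.1}$$

After a wavelet transform, the Bayesian calculations treat the errors of the empirical coefficients as independent. We study the corresponding sequence model

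$$d_i=\theta_i+n^{-1/2}Z_i,\qquad i=1,2,\dots, \tag{1.2}$$

where the $Z_i$ are independent and identically distributed (*i.i.d.*). For normal errors, (1.2) is the white noise model.

Our starting point is Theorem 1 of Pensky and Sapatinas (2007). On Besov balls $B^r_{p,q}$ with $p<2$, their risk bound exceeds the minimax rate by $(\ln n)^{(2-p)/\beta}$ if the working error density decays like $\exp(-|x|^\beta)$, and by a power of $n$ if it decays polynomially. They attribute the factor $(\ln n)^{1-p/2}$ to the one-by-one treatment of the coefficients. What, then, does this treatment really cost, and how does the cost depend on $p$ and on the errors?

Three kinds of answer are available. On quadratically convex solid classes, linear term-by-term rules lose only a constant under normal errors (Donoho, Liu and MacGibbon (1990)). On a given Besov ball, level-dependent thresholds attain the exact rate (Donoho and Johnstone (1998), Cai (2012)), also for non-normal errors under moment conditions (Delyon and Juditsky (1996), Averkamp and Houdré (2005); see Neumann and Leucht (2025) for related work on polynomial tails). On general solid classes, thresholding is optimal under normal errors up to logarithms of the number of relevant coefficients. This is the basis of the optimality theory for unconditional bases in Donoho (1993, 1996), and it is used by Jia and Polyanskiy (2025). The minimax risk itself is known for every bounded convex set in finite dimension under normal errors (Neykov (2023)), but that result does not say whether a term-by-term rule attains it.

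We answer the question for the family of all bounded solid $p$-convex classes, $0<p<2$, with minimax risk $O(n^{-\alpha})$. For $p=1$ these are the convex solid classes, which include the balls of Banach sequence spaces with a 1-unconditional coordinate basis. Let the errors be symmetric and unimodal with finite variance, and put $\gamma=(1-2(1-\alpha)/p)_+$. We prove that term-by-term rules attain the rate $n^{-\alpha}$ on every class in the family if and only if

$$\int_1^\infty t^{2\alpha-1}P(|Z_1|>t)^{\gamma}\,dt<\infty\qquad(0^0=0).$$

For the power exponential and polynomial error densities considered by Pensky and Sapatinas (2007), we then find the exact worst-case exponent.

For normal errors and convex classes, the outcome differs from the familiar "optimal up to a logarithm" in both directions. If $\alpha>1/2$, no logarithm is lost. If $\alpha\le1/2$, a power of $n$ can be lost, and neither a change of basis nor the use of blocks of logarithmic length repairs this. A logarithm is the exact worst-case price when $\alpha\le1/2$ and only polynomially many coefficients matter. To our knowledge, the integral test, the exact exponents and this transition are new.

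Section 2 describes the estimators, and Section 3 contains the assumptions and results. Section 4 treats two examples, and Section 5 compares the error distributions. All proofs are in the Appendix.

## 2. The Bayesian Model

Write $\varepsilon=n^{-1/2}$. Give the coefficients independent priors

$$\theta_i\sim\pi_{i,n}N(0,\varepsilon^2)+(1-\pi_{i,n})\delta(0), \tag{2.1}$$

where $\delta(0)$ is a point mass at zero, and use $N(0,1)$ as a working distribution for $Z_i$, whatever the true one may be. The Bayes factor in favour of $\theta_i\ne0$ is $2^{-1/2}\exp\{d_i^2/(4\varepsilon^2)\}$. The Bayes factor estimator keeps $d_i$ if this exceeds $(1-\pi_{i,n})/\pi_{i,n}$, and returns zero otherwise. It therefore has the form

$$\hat\theta_i=d_i\,\mathbf 1(|d_i|>2\lambda_i\varepsilon), \tag{2.2}$$

and every sequence $\lambda_i\in[0,\infty]$ arises from some choice of the $\pi_{i,n}$. Any other working model that can produce all thresholds would serve equally well.

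An estimator is *term-by-term* if $\hat\theta_i=\delta_{i,n}(d_i)$ for measurable functions $\delta_{i,n}$. For $\Theta\subset\ell^2$, let

$$R_n(\Theta)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta}E\sum_i(\hat\theta_i-\theta_i)^2 .$$

Let $R_n^T(\Theta)$ and $R_n^B(\Theta)$ be the same quantity with the infimum restricted to term-by-term estimators and to the estimators (2.2), respectively. Then $R_n\le R_n^T\le R_n^B$. In all three cases the estimator may depend on $\Theta$ and on the error distribution. Any gap between them is thus a price of separability and not of adaptation.

## 3. Optimality over Solid Classes

### 3.1. Assumptions

Unless stated otherwise, we assume the following.

(A1) The $Z_i$ are *i.i.d.* with a symmetric unimodal density $\eta$ and variance $\sigma^2<\infty$.

(A2) The class $\Theta$ is bounded in $\ell^2$ and *solid*: if $\theta\in\Theta$ and $|\theta_i'|\le|\theta_i|$ for all $i$, then $\theta'\in\Theta$.

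(A3) The class $\Theta$ is *$p$-convex*: if $\theta,\theta'\in\Theta$ and $0\le s\le1$, then the sequence $(s|\theta_i|^p+(1-s)|\theta_i'|^p)^{1/p}$ belongs to $\Theta$.

For solid classes, 1-convexity is ordinary convexity. Fix $0<p<2$ and $0<\alpha<1$. Let $\mathcal C_\eta(\alpha,p)$ be the family of all classes that satisfy (A2), (A3) and $R_n(\Theta)=O(n^{-\alpha})$. A class does not change with $n$. Put

$$\tau=2(1-\alpha),\qquad \gamma=\Big(1-\frac{\tau}{p}\Big)_+,\qquad G(t)=P(|Z_1|>t). \tag{3.1}$$

Then $0\le\gamma<\alpha$, and $\gamma>0$ if and only if $\alpha>1-p/2$.

### 3.2. A necessary and sufficient condition

**Theorem 1.** *Let* (A1) *hold, $0<p<2$ and $0<\alpha<1$. The following are equivalent.*

(i) *$R_n^B(\Theta)=O(n^{-\alpha})$ for every $\Theta\in\mathcal C_\eta(\alpha,p)$.*

(ii) *$R_n^T(\Theta)=O(n^{-\alpha})$ for every $\Theta\in\mathcal C_\eta(\alpha,p)$.*

(iii) *With the convention $0^0=0$,*

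$$\int_1^\infty t^{2\alpha-1}G(t)^\gamma\,dt<\infty. \tag{3.2}$$

If $\alpha\le1-p/2$, condition (3.2) says that the errors are bounded. If $\alpha>1-p/2$, it holds whenever they have a moment of order greater than $2\alpha/\gamma$. Under that moment condition, independence can be dropped and the rate may contain logarithms.

**Corollary 1.** *Let $\Theta$ satisfy* (A2) *and* (A3)*. Suppose that, under some error density satisfying* (A1)*, $R_n(\Theta)=O(\rho_n)$, where $\rho_n=n^{-\alpha}L(n)$ and $L$ is slowly varying. Let $m\gamma>2\alpha$ and $K<\infty$. Then there is a Bayes factor estimator whose maximal risk over $\Theta$ is $O(\rho_n)$, uniformly over all error sequences, independent or not, with $\sup_iE|Z_i|^m\le K$.*

### 3.3. Exact worst-case rates

Consider first the power exponential densities

$$\eta(x)\propto\exp(-c|x|^\beta),\qquad c,\beta>0. \tag{3.3}$$

By Theorem 1, nothing is lost if $\alpha>1-p/2$.

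**Theorem 2.** *Let $\eta$ be given by* (3.3)*, let $\alpha\le1-p/2$, and put $\beta^*=\max(\beta,2\alpha)$. Then, for every $\Theta\in\mathcal C_\eta(\alpha,p)$,*

$$R_n^B(\Theta)=O\big(n^{-\alpha\beta^*/(\beta^*+2-2\alpha)}\big). \tag{3.4}$$

*There is a class $\Theta^*\in\mathcal C_\eta(\alpha,p)$ with*

$$R_n(\Theta^*)\asymp n^{-\alpha}\quad\text{and}\quad R_n^T(\Theta^*)\asymp n^{-\alpha\beta^*/(\beta^*+2-2\alpha)}.$$

The proof of (3.4) does not use (A3). Next consider polynomial tails, as for the Student-$t$ density with $\nu$ degrees of freedom:

$$\eta(x)\asymp(1+|x|)^{-\nu-1},\qquad \nu>2. \tag{3.5}$$

Put $\omega=2\alpha-\nu\gamma$. Condition (3.2) holds if and only if $\omega<0$.

**Theorem 3.** *Let* (A1) *and* (3.5) *hold with $\omega>0$, and put*

$$\kappa=\frac{(1-\alpha)(\nu-2\alpha)\,\omega}{2(\nu-2\alpha+\alpha\omega)}. \tag{3.6}$$

*Then $R_n^B(\Theta)=O(n^{-\alpha+\kappa})$ for every $\Theta\in\mathcal C_\eta(\alpha,p)$. There is a class in this family with $R_n\asymp n^{-\alpha}$ and $R_n^T\asymp n^{-\alpha+\kappa}$. If instead $\omega=0$, then $R_n^B(\Theta)=O(n^{-\alpha}\ln n)$ for every class in the family.*

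### 3.4. Does another basis, or pooling, help?

Under normal errors, empirical coefficients can be formed in any orthonormal basis $(e_h)$ of $\ell^2$, and they again follow (1.2). Call an estimator *$q$-local* if, in some such basis, it estimates each $\langle\theta,e_h\rangle$ by a function of at most $q$ empirical coefficients. The basis and the sets of coefficients may depend on $n$ and $\Theta$, but not on the data.

**Theorem 4.** *Let the errors be normal and $\alpha\le1-p/2$. The class $\Theta^*$ of Theorem 2 can be chosen so that, for some $c>0$ and all $n,q\ge1$, every $q$-local estimator has maximal risk at least $c\,(qn)^{-\alpha/(2-\alpha)}$ over $\Theta^*$.*

Hence the minimax rate on this class requires $q$ of order at least $n^{1-\alpha}$. On Besov balls, by contrast, block rules of length about $\ln n$ are used even for adaptation; see Cai (1999, 2008).

### 3.5. Classes with polynomially many relevant coefficients

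A class is *tail compact* if $\sup_{\theta\in\Theta}\sum_{i>N}\theta_i^2=O(N^{-\rho})$ for some $\rho>0$; compare Donoho (1996).

**Theorem 5.** *Let $\eta$ be given by* (3.3) *and let $\alpha\le1-p/2$. Every tail compact $\Theta\in\mathcal C_\eta(\alpha,p)$ satisfies $R_n^B(\Theta)=O(n^{-\alpha}(\ln n)^{2\alpha/\beta})$. There is such a class, with $\rho=\alpha$, for which*

$$R_n\asymp n^{-\alpha}\quad\text{and}\quad R_n^T\asymp n^{-\alpha}(\ln n)^{2\alpha/\beta}.$$

The upper bound is the universal threshold argument of Donoho and Johnstone (1994); the point is that it cannot be improved. The factor is largest at $\alpha=1-p/2$, where it equals $(\ln n)^{(2-p)/\beta}$. This is exactly the factor in Theorem 1(i) of Pensky and Sapatinas (2007). It is thus the worst price of one-by-one treatment over tail compact classes in these families, although Besov balls do not incur it.

## 4. Examples and Comparisons

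### 4.1. Regression with four moments

Let the $\zeta_i$ in (1.1) be *i.i.d.* with mean zero and $E\zeta_1^4<\infty$. After any orthogonal transform, the errors have uniformly bounded fourth moments. Suppose that the transformed values of $f/\sqrt n$, padded with zeros, lie in a fixed class that satisfies (A2) and (A3) and has minimax risk $O(n^{-\alpha})$ under normal errors. If $4\gamma>2\alpha$, Corollary 1 gives a Bayes factor estimator with

$$n^{-1}\sum_{i=1}^nE\{\hat f(i/n)-f(i/n)\}^2=O(n^{-\alpha}).$$

For convex classes the condition is $\alpha>2/3$.

The Besov body defined by $\sum_k|\theta_{jk}|^p\le A\,2^{-jp(r+1/2-1/p)}$, $j\ge0$, is solid and $p$-convex, with $\alpha=2r/(2r+1)$. The inequality $\alpha>1-p/2$ is then the compactness condition $r>1/p-1/2$. This explains why the losses in Theorems 2 and 5 are not seen on compact Besov bodies. The condition $4\gamma>2\alpha$ becomes $r>2/p-1$, which follows from the assumptions $p\ge1$ and $r>1/p$ of Pensky and Sapatinas (2007). With their Lemma 6, it shows that suitable prior odds remove the logarithm from the discrete risk, in agreement with the Besov results cited in Section 1.

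### 4.2. A convex class with rates $n^{-1/2}$ and $n^{-1/3}$

Take normal errors, $p=1$ and $\alpha=1/2$. Level $j$ of $\Theta^*$ consists of $M_j$ disjoint blocks $S_{jl}$ of $k_j$ coefficients each, where $k_j$ grows geometrically and $\ln M_j\asymp k_j$. Up to constants, the class is

$$\Big\{\theta:\ \sum_{j,l}k_j\max_{i\in S_{jl}}|\theta_i|\le1\Big\}.$$

A block of amplitude $1/k_j$ has energy $1/k_j$. As a whole, it can be located once $n/k_j$ exceeds $\ln M_j$, that is, for $k_j$ up to order $n^{1/2}$. A single coefficient of the block stands out only when $n/k_j^2$ exceeds $\ln M_j$, that is, for $k_j$ up to order $n^{1/3}$.

The advantage of examining blocks is familiar from group sparsity; see Lounici, Pontil, van de Geer and Tsybakov (2011). The upper bounds in Theorems 2 and 3 show that no other structure produces a larger gap.

## 5. Discussion and Concluding Remarks

Table 1 collects the results for convex classes. The last column is not monotone in the weight of the tails, because the family $\mathcal C_\eta(\alpha,1)$ itself depends on $\eta$.

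Table 1. Term-by-term estimation over bounded convex solid classes with minimax risk $O(n^{-\alpha})$.

| Errors satisfying (A1) | Rate $n^{-\alpha}$ attained on every class | Worst exponent if $\alpha\le1/2$ |
|---|---|---|
| Bounded | always | $\alpha$ |
| Normal | iff $\alpha>1/2$ | $\alpha/(2-\alpha)$ |
| Double-exponential | iff $\alpha>1/2$ | $\alpha/(3-2\alpha)$ |
| Student-$t$, $\nu>2$ | iff $\alpha>\nu/(2\nu-2)$ | $\alpha^2\nu/\{\nu-2\alpha(1-\alpha)\}$ |

In every entry, the upper bound is attained by the normal–normal Bayes factor estimator and the lower bound holds for all term-by-term rules. No other working likelihood, independent prior or posterior summary can improve these worst-case rates.

The results have three limitations. The prior probabilities depend on the class, so adaptation is not addressed. Empirical Bayes rules, such as those of Johnstone and Silverman (2005), pool information and are not term-by-term. Finally, the lower bounds for non-normal errors concern (1.2), and we do not claim them for (1.1).

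## Appendix. Proofs

Positive constants $c,C$ may depend on $\eta,\alpha,p,\Theta$ and may change from line to line. Let $\mathbb D=\{1,2,4,\dots\}$ and $D=n^{1-\alpha}=\varepsilon^{-\tau}$. Let $\mathbf 1_S$ be the indicator sequence of $S$. Put

$$V(t)=EZ_1^2\mathbf 1(|Z_1|>t),\qquad g(t)=t\,\eta(2t),$$

$$N(a)=\sup_{\theta\in\Theta}\#\{i:|\theta_i|\ge a\},\qquad I(\Theta,a)=\sup_{\theta\in\Theta}\sum_i\min(\theta_i^2,a^2).$$

Unimodality gives $g\le1/4$. We often use $\tau+2\alpha=2$.

### A.1. Construction of the thresholds

**Lemma 1.** *Under* (A1) *and* (A2)*, there is $c_1>0$ such that $R_n(\Theta)\ge c\,\varepsilon^2N(c_1\varepsilon)$. If $R_n(\Theta)=O(n^{-\alpha})$, then for all $a>0$,*

$$N(a)\le Ca^{-\tau},\qquad I(\Theta,a)\le Ca^{2\alpha}. \tag{A.1}$$

**Proof of Lemma 1.** Choose $c_1$ with $G(c_1)>0$. Put independent random signs on $N(c_1\varepsilon)$ coefficients of size $c_1\varepsilon$. Each contributes a Bayes risk of at least

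$$c_1^2\varepsilon^2\int\min\{\eta(y-c_1),\eta(y+c_1)\}\,dy=c_1^2\varepsilon^2G(c_1).$$

This proves the first claim. For $a\le c_1$, take $n=\lceil c_1^2/a^2\rceil$ to bound $N(a)$. For larger $a$, use monotonicity and the boundedness of $\Theta$. Finally, $I(\Theta,a)\le\int_0^a2xN(x)\,dx$. ∎

**Lemma 2.** *Let $A_t$, $t\in\mathbb D$, be finite sets of indices, and put*

$$K_t=\sup_{\theta\in\Theta}\#\Big\{i\notin\bigcup_{s\le t}A_s:\ |\theta_i|\ge t\varepsilon\Big\}.$$

*Then some estimator* (2.2) *has maximal risk at most*

$$C\Big[I(\Theta,\varepsilon)+\varepsilon^2\sum_{t\in\mathbb D}\big\{t^2K_t+|A_t|V(t)\big\}\Big]. \tag{A.2}$$

*The same holds for arbitrary errors with uniformly bounded second moments, if $V(t)$ is replaced by $\sup_iEZ_i^2\mathbf 1(|Z_i|>t)$.*

**Proof of Lemma 2.** Put $\mu_i=\theta_i/\varepsilon$ and let $\lambda_i\ge1$. If $|\mu_i|\le\lambda_i$, the loss of (2.2), in units of $\varepsilon^2$, is at most $\mu_i^2+Z_i^2\mathbf 1(|Z_i|>\lambda_i)$. Otherwise it is at most $(2\lambda_i+|Z_i|)^2$. Hence

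$$E(\hat\theta_i-\theta_i)^2\le\varepsilon^2\{C\min(\mu_i^2,\lambda_i^2)+V(\lambda_i)\}. \tag{A.3}$$

Take $\lambda_i=\min\{t:i\in A_t\}$, with $\min\emptyset=\infty$. Then $\sum_iV(\lambda_i)\le\sum_t|A_t|V(t)$. If $\min(|\mu_i|,\lambda_i)>1$, choose $t\in\mathbb D$ with $t<\min(|\mu_i|,\lambda_i)\le2t$. The index $i$ is then counted in the definition of $K_t$, and $\min(\mu_i^2,\lambda_i^2)\le4t^2$. The remaining indices contribute at most $CI(\Theta,\varepsilon)$. ∎

The next lemma is the only use of $p$-convexity in the upper bounds. Its proof is the exhaustion argument behind the factorization theorems of Nikishin (1970) and Maurey (1974).

**Lemma 3.** *Let* (A2) *and* (A3) *hold, let $a>0$, and let $M\ge1$ be an integer. Put $N=N(aM^{-1/p})$. There is a set $A$ with $|A|\le N$ such that each $\theta\in\Theta$ has at most $N/M$ coefficients of size at least $a$ outside $A$.*

**Proof of Lemma 3.** For as long as possible, choose disjoint sets $S_1,S_2,\dots$ with $|S_l|>N/M$ and $a\mathbf 1_{S_l}\in\Theta$. If $U$ is the union of at most $M$ of them, then $aM^{-1/p}\mathbf 1_U\in\Theta$ by (A3), so $|U|\le N$. Thus fewer than $M$ sets can be chosen. Let $A$ be their union, and use solidity. ∎

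Suppose that $\gamma>0$ and (A.1) holds. Taking $A_t$ from Lemma 3 with $a=t\varepsilon$ gives

$$t^2K_t+|A_t|V(t)\le CD\,t^{2\alpha}M^{-\gamma}\{1+MV(t)/t^2\}. \tag{A.4}$$

For any $\gamma$, the choice $A_t=\emptyset$ gives $t^2K_t\le CDt^{2\alpha}$.

### A.2. Block classes

**Lemma 4.** *Let $\delta$ be a possibly randomized function of $\mu+Z_1$. Put $r(\mu)=E(\delta-\mu)^2$ and $c_0=P(0\le Z_1\le1/2)>0$. For every $t\ge1$,*

$$\frac1t\int_t^{2t}r(\mu)\,d\mu\ge\frac{c_0t^2}{8}\qquad\text{or}\qquad r(0)\ge\frac{t^2g(t)}{8}.$$

**Proof of Lemma 4.** Let $P_y$ be the probability that $\delta\le t/2$ when $y$ is observed. If $\mu$ is uniform on $[t,2t]$, the density of $\mu+Z_1$ is at least $c_0/t$ on that interval. The two left-hand sides are therefore at least

$$\frac{t^2}{4}\,\frac{c_0}{t}\int_t^{2t}P_y\,dy\qquad\text{and}\qquad\frac{t^2}{4}\,\eta(2t)\int_t^{2t}(1-P_y)\,dy.$$

One of the two integrals is at least $t/2$. ∎

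For disjoint sets $S_1,\dots,S_M$ of size $k$, let $B(k,a,M)$ consist of the sequences supported on their union with

$$\sum_{l=1}^M\max_{i\in S_l}|\theta_i|^p\le a^p.$$

This class is solid and $p$-convex.

**Lemma 5.** *If $t\ge1$, $2t\varepsilon\le a$ and $Mg(t)\ge1$, then $R_n^T(B(k,a,M))\ge c\,kt^2\varepsilon^2$, where $c$ depends only on $\eta$.*

**Proof of Lemma 5.** Take $\theta=\varepsilon\mu\mathbf 1_{S_l}$, with $l$ uniform on $\{1,\dots,M\}$ and $\mu$ uniform on $[t,2t]$. In units of $\varepsilon^2$, each of the $kM$ coordinates has average risk

$$\frac1{Mt}\int_t^{2t}r(\mu)\,d\mu+\Big(1-\frac1M\Big)r(0).$$

Since $M\ge4$, Lemma 4 bounds this below by $ct^2/M$. ∎

To bound minimax risks from above, we use a minimum distance estimator. Put

$$F_\Theta(z)^2=\sup_{u\in\Theta}\sum_i\min(u_i^2,z_i^2).$$

**Lemma 6.** *For every bounded $\Theta$, $R_n(\Theta)\le16\,EF_\Theta(\varepsilon Z)^2$.*

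**Proof of Lemma 6.** The function $F=F_\Theta$ is even and subadditive, and $F(z)\le\|z\|_2$. Given $\delta>0$, choose $\hat\theta$ measurably from a countable dense subset of $\Theta$ so that $F(d-\hat\theta)\le\inf_{u\in\Theta}F(d-u)+\delta$. Then $h=\hat\theta-\theta$ satisfies $F(h)\le2F(\varepsilon Z)+\delta$. Moreover,

$$|h_i|\le\min(|h_i|,|\hat\theta_i|)+\min(|h_i|,|\theta_i|),$$

so $\|h\|_2\le2F(h)$. Let $\delta\to0$. ∎

For $B=B(k,a,M)$, the definition gives $I(B,\varepsilon)\le k\min(M\varepsilon^2,a^p\varepsilon^{2-p},a^2)$. If $k\le Ca^{-\tau}M^{-\gamma}$ and $u=aM^{-1/p}$, it follows that

$$\frac{I(B,\varepsilon)}{\varepsilon^{2\alpha}}\le C\begin{cases}\min\{(\varepsilon/u)^\tau,\ (u/\varepsilon)^{p-\tau}\},&\gamma>0,\\[2pt] \min\{M(\varepsilon/a)^\tau,\ 1,\ (a/\varepsilon)^{2\alpha}\},&\gamma=0.\end{cases} \tag{A.5}$$

Given $a_j$ and $M_j$, $j\ge0$, put $k_j=\lceil a_j^{-\tau}M_j^{-\gamma}\rceil$. Partition the indices, in increasing order of $j$, into blocks $S_{jl}$, $1\le l\le M_j$, of size $k_j$. With $s_{jl}=\max_{i\in S_{jl}}|\theta_i|$, define

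$$\Theta^*=\Big\{\theta:\ \sum_{j,l}(s_{jl}/a_j)^p\le1\Big\}. \tag{A.6}$$

This class contains every $B(k_j,a_j,M_j)$. Call a sequence *geometric* if it is of exact order $2^{-cj}$ for some $c>0$.

**Lemma 7.** *Suppose that $a_j$ is geometric and $k_j\asymp a_j^{-\tau}M_j^{-\gamma}$. If $\gamma>0$, suppose also that $u_j=a_jM_j^{-1/p}$ is geometric. Then $\Theta^*$ satisfies* (A2) *and* (A3)*, $I(\Theta^*,\varepsilon)\le C\varepsilon^{2\alpha}$, and $R_n(\Theta^*)\ge cn^{-\alpha}$ for large $n$.*

**Proof of Lemma 7.** Solidity and $p$-convexity are immediate, and $\|\theta\|_2^2\le\sup_jk_ja_j^2<\infty$ on $\Theta^*$. If $\gamma>0$, sum (A.5) over $j$ to bound $I$. If $\gamma=0$, then $\tau\ge p$ and

$$\sum_{j,l}k_j\min(s_{jl}^2,\varepsilon^2)\le C\varepsilon^{2\alpha}\sum_{j,l}(s_{jl}/a_j)^\tau\le C\varepsilon^{2\alpha}.$$

If $\gamma=0$, some element of $\Theta^*$ has at least $a_j^{-\tau}$ coefficients equal to $a_j$. If $\gamma>0$, some element has $k_jM_j\ge u_j^{-\tau}$ coefficients equal to $u_j$. Choose $j$ so that this amplitude lies between $c_1\varepsilon$ and $C\varepsilon$, and apply Lemma 1. ∎

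Multiplying the errors and the class by the same constant does not affect rates. Under (3.3) we therefore take $\eta(x)\propto\exp(-|x|^\beta/2)$, so that $V(t)\le C\exp(-t^\beta/3)$.

**Lemma 8.** *Let* (3.3) *hold and $\gamma=0$. If $a_j$ is geometric and $\ln M_j\le Ck_j^{\beta/\beta^*}$, then $R_n(\Theta^*)\asymp n^{-\alpha}$.*

**Proof of Lemma 8.** Put $X_i=|Z_i|^{\beta^*}$ and $b=\beta/\beta^*\le1$. Since $\min(s^2,z^2)\le s^\tau|z|^{2\alpha}$, $|Z_i|^{2\alpha}\le1+X_i$ and $\tau\ge p$,

$$F_{\Theta^*}(\varepsilon Z)^2\le C\varepsilon^{2\alpha}(1+W),\qquad W=\sup_{j,l}\frac1{k_j}\sum_{i\in S_{jl}}X_i .$$

By Lemmas 6 and 7, it suffices to show that $EW<\infty$.

Let $C_0=EX_1\exp(X_1^b/4)<\infty$, $x\ge2C_0$ and $h=(xk)^{b-1}/4$. On $\{X_1\le xk\}$ we have $hX_1\le X_1^b/4$. Hence $Ee^{hX_1}\mathbf 1(X_1\le xk)\le1+C_0h$, and

$$P\Big(\sum_{i\le k}X_i>xk\Big)\le kP(X_1>xk)+e^{-hk(x-C_0)}\le Ck\,e^{-(xk)^b/8}.$$

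Since $\ln M_j\le Ck_j^b$, a union bound gives $P(W>x)\le\sum_j\exp\{-(xk_j)^b/16\}$ for all large $x$. The integral of this bound is at most $C\sum_jk_j^{-1}<\infty$. ∎

### A.3. Proofs of statements in Section 3

**Proof of Theorem 1.** Clearly (i) implies (ii).

*(iii) implies (i).* If the errors are bounded, take all $\lambda_i$ equal to a constant with $V(\lambda_i)=0$, and use (A.3) and (A.1). Otherwise (3.2) forces $\gamma>0$. Apply (A.4) with $M=\lceil t^2/V(t)\rceil\le Ct^2/V(t)$. Lemma 2 gives

$$R_n^B(\Theta)\le Cn^{-\alpha}\Big\{1+\sum_{t\in\mathbb D}t^{2\alpha-2\gamma}V(t)^\gamma\Big\}.$$

Now $V(t)\le4\sum_{s\in\mathbb D,\,s\ge t}s^2G(s)$ and $0<\gamma<\alpha<1$. The last sum is therefore at most

$$4\sum_{s\in\mathbb D}s^{2\gamma}G(s)^\gamma\sum_{t\in\mathbb D,\,t\le s}t^{2\alpha-2\gamma}\le C\sum_{s\in\mathbb D}s^{2\alpha}G(s)^\gamma,$$

which is finite by (3.2).

*(ii) implies (iii).* Suppose that (3.2) fails. Then $\eta>0$ everywhere. Put $M_t=\lceil1/g(t)\rceil$. For each $v\ge1$ we choose a finite set $\mathcal T_v\subset\mathbb D$ with

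$$\sum_{t\in\mathcal T_v}t^{2\alpha}M_t^{-\gamma}\ge v. \tag{A.7}$$

If $\gamma=0$, take a singleton.

If $\gamma>0$, use the bound $G(t)\le4\sum_{s\in\mathbb D,\,s\ge t/2}g(s)$, valid for $t\in\mathbb D$, $t\ge2$. Interchanging sums as above shows that $\sum_{t\in\mathbb D}t^{2\alpha}M_t^{-\gamma}=\infty$. With $w_t=tM_t^{-1/p}$, the terms of this series are $t^{2-p}w_t^{p-\tau}$. Take a long partial sum and group its terms by the dyadic interval containing $w_t$. Since $p<2$, keeping only the largest $t$ in each group loses at most a constant factor. Thus (A.7) can be arranged with at most one $w_t$ in each dyadic interval.

For an integer $n_v$ to be chosen, put $\varepsilon_v=n_v^{-1/2}$. Let $\Theta_v$ be the Cartesian product, over $t\in\mathcal T_v$, of the classes $B(k,a,M_t)$ with $a=2t\varepsilon_v$ and $k=\lceil a^{-\tau}M_t^{-\gamma}\rceil$. Let $\Theta$ be the product of all the $\Theta_v$. The maximal risk of a term-by-term rule is additive over products, so Lemma 5 and (A.7) give

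$$R^T_{n_v}(\Theta)\ge c\,v\,n_v^{-\alpha}. \tag{A.8}$$

It remains to choose the $n_v$ so that $\Theta\in\mathcal C_\eta(\alpha,p)$. For one factor $B$ and every $\varepsilon$,

$$F_B(\varepsilon Z)^2\le I(B,\varepsilon)\Big(1+\max_{l\le M_t}\frac1k\sum_{i\in S_l}Z_i^2\Big).$$

As $n_v\to\infty$, $M_t$ stays fixed and $k\to\infty$. By the law of large numbers in $L^1$, all sufficiently large $n_v$ give $a\le1$, $k\le2a^{-\tau}M_t^{-\gamma}$ and $EF_B(\varepsilon Z)^2\le(2+\sigma^2)I(B,\varepsilon)$ for every $\varepsilon$.

Summing (A.5) over $\mathcal T_v$ gives $I(\Theta_v,\varepsilon)\le\varepsilon^{2\alpha}\psi_v(\varepsilon/\varepsilon_v)$, where $\psi_v$ depends only on $\mathcal T_v$ and tends to zero at $0$ and at $\infty$. By the choice of $\mathcal T_v$, the functions $\psi_v$ are bounded uniformly in $v$. Choose the $n_v$ to increase so fast that the sets $\{\varepsilon:\psi_v(\varepsilon/\varepsilon_v)>2^{-v}\}$ are disjoint. Then $I(\Theta,\varepsilon)\le C\varepsilon^{2\alpha}$ for all $\varepsilon$. Taking $\varepsilon=1$ shows that $\Theta$ is bounded, and it is clearly solid and $p$-convex. Since $F^2$ is additive over products, Lemma 6 gives $R_n(\Theta)=O(n^{-\alpha})$. By (A.8), (ii) fails. ∎

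**Proof of Corollary 1.** Note that $m>2$, since $\gamma<\alpha$. Fix a small $\delta>0$. Lemma 1 and Potter's bound (Bingham, Goldie and Teugels (1987, Theorem 1.5.6)) give

$$N(x\varepsilon)\le Cn\rho_nx^{-\tau-\delta},\qquad 0<x\le1,$$

for large $n$. Hence $I(\Theta,\varepsilon)\le C\rho_n$. Take $A_t$ from Lemma 3 with $a=t\varepsilon$ and $M=\lceil t^m\rceil$. Since $EZ_i^2\mathbf 1(|Z_i|>t)\le Kt^{2-m}$, the term indexed by $t$ in (A.2) is at most

$$Ct^{2-m}N(t\varepsilon M^{-1/p})\le Cn\rho_n\,t^{2\alpha-m\gamma+\delta(m/p-1)}.$$

This is summable over $\mathbb D$ when $\delta$ is small. ∎

**Proof of Theorem 2.** *A packing bound.* Suppose that $S_1,\dots,S_M$ are disjoint, have size $k$, and satisfy $a\mathbf 1_{S_l}\in\Theta$. We claim that

$$\ln M\le Ck\,(ka^\tau)^{-\beta/(2\alpha)}. \tag{A.9}$$

Put $s=H(ka^\tau)^{-1/(2\alpha)}$ and $n'=\lceil s^2/a^2\rceil$. For a large constant $H$, (A.1) gives $s\ge1$, and

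$$R_{n'}(\Theta)\le C(a/s)^{2\alpha}=CH^{-2\alpha}ka^2<ka^2/4.$$

Since $a$ is bounded, $a\sqrt{n'}\le Cs$. At sample size $n'$, the Kullback–Leibler divergence of the law under $a\mathbf 1_{S_l}$ from the law under $0$ is at most $kE|Z_1+a\sqrt{n'}|^\beta\le Cks^\beta$. The $M$ points are at mutual squared distance $2ka^2$. If $\ln M\ge2(Cks^\beta+\ln2)$, Fano's inequality gives $R_{n'}(\Theta)\ge ka^2/4$, a contradiction. This proves (A.9).

For $a=t\varepsilon$, the right side of (A.9) equals $Ct^\beta(k^{2\alpha/\beta-1}D/t^2)^{\beta/(2\alpha)}$. Hence there is $C_1\ge1$ such that

$$k^{1-2\alpha/\beta}\ge C_1D/t^2\quad\Longrightarrow\quad\ln M\le t^\beta/4. \tag{A.10}$$

*Upper bound.* Put $T=C_1^{1/2}D^{1/(\beta^*+\tau)}$. For $t<T$ take $A_t=\emptyset$. These terms of the sum in (A.2) total at most $CDT^{2\alpha}$. For $t\ge T$ put

$$k(t)=\begin{cases}\lceil(C_1D/t^2)^{\beta/(\beta-2\alpha)}\rceil,&\beta>2\alpha,\\ 1,&\beta\le2\alpha.\end{cases}$$

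In both cases the premise of (A.10) holds, and $k(t)\le CD$. Let $A_t$ be the union of a maximal family of disjoint sets $S$ of size $k(t)$ with $t\varepsilon\mathbf 1_S\in\Theta$. Then $K_t\le k(t)-1$ and $|A_t|\le k(t)\exp(t^\beta/4)$, so $\sum_{t\ge T}|A_t|V(t)\le CD$.

The sum $\sum_{t\ge T}t^2K_t$ vanishes if $\beta\le2\alpha$. Otherwise it is dominated by a geometric series with sum at most $CT^{\beta+2}\le CDT^{2\alpha}$. Thus $R_n^B(\Theta)\le Cn^{-\alpha}T^{2\alpha}$, which is (3.4).

*Lower bound.* In (A.6) take

$$\varepsilon_j=2^{-j},\quad t_j=\varepsilon_j^{-\tau/(\beta^*+\tau)},\quad a_j=2t_j\varepsilon_j,\quad M_j=\lceil\exp(Ht_j^\beta)\rceil, \tag{A.11}$$

with $H$ so large that $M_jg(t_j)\ge1$ for all $j$. Then $a_j$ is geometric and $k_j\asymp t_j^{\beta^*}$, so Lemma 8 gives $R_n(\Theta^*)\asymp n^{-\alpha}$. If $\varepsilon_{j+1}<\varepsilon\le\varepsilon_j$, Lemma 5 gives

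$$R_n^T(\Theta^*)\ge ck_jt_j^2\varepsilon^2\asymp a_j^{2\alpha}\asymp n^{-\alpha\beta^*/(\beta^*+\tau)}.\qquad ∎$$

**Proof of Theorem 3.** Here $V(t)\le Ct^{2-\nu}$ for $t>0$, and $g(t)\asymp t^{-\nu}$ for $t\ge1$. Put

$$\chi=\frac{\nu-2\alpha}{2(\nu-2\alpha+\alpha\omega)}\le\frac12 .$$

Then $\kappa=(1-\alpha)\chi\omega$, and $T=D^\chi$ satisfies

$$(D/T^\tau)^{\nu/(2\alpha)}\,T^{2-\nu}=DT^\omega. \tag{A.12}$$

*Upper bound.* Let $U(a)=\{i:a\mathbf 1_{\{i\}}\in\Theta\}$. We claim that

$$|U(a)|\le Ca^{-\tau\nu/(2\alpha)}. \tag{A.13}$$

Only bounded $a$ need be considered. Put $n'=\lceil Ha^{-2/\alpha}\rceil$ and $t=a\sqrt{n'}/2$. For a large constant $H$ we have $t\ge1$, and some estimator at sample size $n'$ has maximal risk less than $c_0t^2/8$ in units of $1/n'$. Apply Lemma 4 to its $i$th coordinate, $i\in U(a)$, with the other coefficients set to zero and their observations regarded as randomization. The first alternative is excluded, so the total risk at zero is at least $|U(a)|t^2g(t)/8$. Thus $|U(a)|\le1/g(t)$, which gives (A.13).

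Take $T\in\mathbb D$ with $T\asymp D^\chi$. For $t<T$, use (A.4) with $M=\lceil t^\nu\rceil$ if $\gamma>0$, and take $A_t=\emptyset$ if $\gamma=0$. The corresponding term of (A.2) is at most $CDt^\omega$. Put $A_T=U(T\varepsilon)$ and $A_t=\emptyset$ for $t>T$. Then $K_t=0$ for $t\ge T$, and $|A_T|V(T)\le CDT^\omega$ by (A.12) and (A.13). The sum in (A.2) is $O(DT^\omega)$ if $\omega>0$, and $O(D\ln n)$ if $\omega=0$.

*Lower bound.* Let $\omega>0$. In (A.6) take

$$\varepsilon_j=2^{-j},\quad D_j=\varepsilon_j^{-\tau},\quad t_j=D_j^\chi,\quad a_j=2t_j\varepsilon_j,\quad M_j=\lceil1/g(t_j)\rceil\asymp t_j^\nu.$$

Then $k_j\asymp D_jt_j^{\omega-2}$ grows geometrically, $M_j$ is bounded by a constant times a power of $k_j$, and Lemma 7 applies. By (A.12),

$$k_jM_j\asymp a_j^{-\tau\nu/(2\alpha)}. \tag{A.14}$$

For $\varepsilon_{j+1}<\varepsilon\le\varepsilon_j$, Lemma 5 gives $R_n^T(\Theta^*)\ge ck_jt_j^2\varepsilon^2\asymp n^{-\alpha+\kappa}$. By Lemma 6, it remains to prove that $EF_{\Theta^*}(\varepsilon Z)^2\le C\varepsilon^{2\alpha}$. Fix $h\in(1/\nu,1/2)$. Call an error at level $j$ *small* if $|Z_i|\le k_j^h$, and *large* otherwise.

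*Small errors.* Let $W_{jl}$ be the sum of the squares of the small errors in $S_{jl}$. The inequality $e^x\le1+2x$ on $[0,1]$ and Markov's inequality give

$$P(W_{jl}>xk_j)\le\exp\{-(x-2\sigma^2)k_j^{1-2h}\}.$$

By a union bound, $W=\sup_{j,l}W_{jl}/k_j$ has finite mean. The small errors contribute at most $(1+W)I(\Theta^*,\varepsilon)$ to $F^2$, and this has mean $O(\varepsilon^{2\alpha})$.

*Large errors.* Let $Q_j$ be the largest number of large errors in one block of level $j$. Then

$$P(Q_j\ge m)\le M_j\,(Ck_j^{1-h\nu})^m/m!.$$

For $m$ above a fixed constant, $M_jk_j^{(1-h\nu)m}$ is bounded uniformly in $j$ and $m$. Hence $\sup_jEQ_j<\infty$.

The contribution of the large errors of level $j$ to $F^2$ is at most $Q_ja_j^2$. For every $\lambda>0$ we also have

$$\min(s^2,\varepsilon^2Z_i^2)\le s^p(\varepsilon\lambda)^{2-p}+\varepsilon^2Z_i^2\mathbf 1(|Z_i|>\lambda).$$

Put $y_j=\varepsilon a_j^{-1/\alpha}$ and $\varepsilon\lambda=a_jz$. By (A.14), the mean of the contribution is then also at most

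$$Ca_j^p(\varepsilon\lambda)^{2-p}+\varepsilon^2k_jM_jV(\lambda)\le Ca_j^2\big(z^{2-p}+y_j^\nu z^{2-\nu}\big).$$

Choose $z=y_j^{\nu/(\nu-p)}$ and put $w=(2-p)\nu/(\nu-p)$. Since $a_j^2=\varepsilon^{2\alpha}y_j^{-2\alpha}$, the two bounds give a total of at most

$$C\varepsilon^{2\alpha}\sum_j\min\big(y_j^{-2\alpha},\,y_j^{w-2\alpha}\big).$$

Finally, $(\nu-p)(w-2\alpha)=p\{2\alpha-\nu(1-\tau/p)\}\ge p\omega>0$. As $y_j$ grows geometrically in $j$, the sum is bounded uniformly in $\varepsilon$. ∎

**Proof of Theorem 4.** Use (A.11) with $\beta=2$ and $H$ so large that $M_j\ge4t_j^2\exp(9t_j^2)$. Choose $j$ with $\varepsilon_{j+1}<(qn)^{-1/2}\le\varepsilon_j$. Put $M=M_j$, $x=t_j^2$ and $t=t_j/\sqrt q$. Draw one block of level $j$ uniformly, and give its coefficients the values $\pm t\varepsilon$ with independent signs. This prior is supported on $\Theta^*$.

Fix the basis and put $\xi_h=\langle\theta,e_h\rangle/\varepsilon$. Then $\sum_hE\xi_h^2=k_jt^2$ and $E\xi_h^2\le t^2/M$. Given the block, $\xi_h$ is a Rademacher sum with variance at most $t^2$, and its fourth moment is at most three times its squared variance.

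Fix $h$. Let $\xi$ be the vector of the at most $q$ coefficients whose observations are used to estimate $\xi_h$. The preceding facts and the conditional Cauchy–Schwarz inequality give

$$E\|\xi\|^2\le x/M,\qquad E\,\xi_h^2\|\xi\|^2\le3x\,E\xi_h^2.$$

Let $\Omega=\{\|\xi\|^2\le9x\}$ and $s=E\xi_h^2\mathbf 1_\Omega$. Then $s\ge\frac23E\xi_h^2$ and $P(\Omega^c)\le1/(9M)$.

Write the estimate of $\xi_h$ as $\delta(\xi+Z)$, with $Z$ a standard normal vector, and put $\Delta^2=E\delta(Z)^2$. The prior is invariant under $\theta\mapsto-\theta$, so a change of measure gives

$$E\,\delta(\xi+Z)^2\mathbf 1_\Omega=E\,\delta(Z)^2e^{-\|\xi\|^2/2}\cosh\langle\xi,Z\rangle\,\mathbf 1_\Omega\ge\Delta^2\Big(1-\frac{x}{2M}-\frac1{9M}\Big)\ge\frac{\Delta^2}2.$$

We may therefore assume that $\Delta<\infty$. In the same way,

$$E\,\xi_h\delta(\xi+Z)\mathbf 1_\Omega=E\,\xi_h\delta(Z)e^{-\|\xi\|^2/2}\sinh\langle\xi,Z\rangle\,\mathbf 1_\Omega.$$

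Given $\theta$, the second moment of $e^{-\|\xi\|^2/2}\sinh\langle\xi,Z\rangle$ is $\sinh\|\xi\|^2\le\|\xi\|^2e^{\|\xi\|^2}$. Two applications of the Cauchy–Schwarz inequality bound the last display in absolute value by $\Delta(sxe^{9x}/M)^{1/2}\le\Delta\sqrt s/2$. Consequently,

$$E\{\delta(\xi+Z)-\xi_h\}^2\ge s-\Delta\sqrt s+\frac{\Delta^2}2\ge\frac s2\ge\frac13E\xi_h^2.$$

Summing over $h$, the Bayes risk is at least $\varepsilon^2k_jt^2/3\asymp a_j^{2\alpha}\asymp(qn)^{-\alpha/(2-\alpha)}$. ∎

**Proof of Theorem 5.** Put $N=\lceil n^{\alpha/\rho}\rceil$. Take $\lambda_i=\lambda=H(\ln n)^{1/\beta}$ for $i\le N$ and $\lambda_i=\infty$ otherwise, with $H$ so large that $NV(\lambda)=O(1)$. By (A.3) and (A.1), the risk is at most $C\{(\lambda\varepsilon)^{2\alpha}+N^{-\rho}+\varepsilon^2\}$. This is the upper bound.

For the lower bound, take $a_j=2^{-j}$ and $M_j=\lceil2^{2\alpha j}\rceil$ in (A.6). Lemma 8 gives $R_n(\Theta^*)\asymp n^{-\alpha}$. The number of indices in levels up to $j$ is of order $4^j$, and the energy in levels from $j$ onwards is $O(4^{-\alpha j})$. So $\Theta^*$ is tail compact with $\rho=\alpha$.

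Let $t=c(\ln n)^{1/\beta}$ and choose $j$ with $2t\varepsilon\le a_j<4t\varepsilon$. If $c$ is small and $n$ is large, then $t\ge1$ and $M_j\ge n^\alpha(4t)^{-2\alpha}\ge1/g(t)$. Lemma 5 gives

$$R_n^T(\Theta^*)\ge ck_jt^2\varepsilon^2\asymp n^{-\alpha}(\ln n)^{2\alpha/\beta}.\qquad ∎$$
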